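# EXPONENTIAL CONVERGENCE IN SMOOTH GRADIENT-FREE SIMULATION OPTIMIZATION, WITH THE OPTIMAL ERROR EXPONENT IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The STRONG algorithm of Chang, Hong, and Wan drives the gradient of a noisy response to zero with probability one. That guarantee does not bound the probability that the solution reported after $n$ replications has gradient norm above $\varepsilon$. We give a method for which this probability decays exponentially in $n$, for all tolerances at once. It assumes sub-Gaussian noise and known bounds $L$ on the curvature and $\Delta$ on the initial optimality gap. For a prescribed small tolerance and $N(0,\sigma^2)$ noise, we show that the best worst-case failure probability of any algorithm is
$$\exp\Big(-\Theta\Big(\frac{n\,\varepsilon^4}{p\,\sigma^2L^2\log(L\Delta/\varepsilon^2)}\Big)\Big),$$
provided that $n$ is large and the dimension $p$ is at least a fixed positive power of $L\Delta/\varepsilon^2$. In every dimension, the exponent of our all-tolerance method is optimal for small $\varepsilon$ up to logarithmic factors. If $L$ and $\Delta$ are unknown, a variant still converges with probability one, with nearly exponential tails.

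## 1 INTRODUCTION

A simulation study ends when its budget is spent, and the analyst then reports one solution. This paper asks how unlikely it can be made that this solution is far from stationary. Consider the problem
$$\min_{x\in\mathbb R^p} g(x),\qquad g(x)=E(G(x,\omega)), \tag{1}$$
where only simulated values of $G$ are available and common random numbers are not used. Let $X_n$ denote the solution reported after $n$ replications.

Chang, Hong, and Wan (2007) combined response surface methodology with trust regions in the algorithm STRONG. They assume that $g$ is bounded below, that its gradient and Hessian are bounded, and that the noise is normal with bounded variance. Their main result, Theorem 4, states that the gradient norms at the iterates tend to zero with probability one.

We strengthen this conclusion to an exponential bound on
$$P\Big(\sup_{n'\ge n}\|\nabla g(X_{n'})\|>\varepsilon\Big).$$
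The bound holds for a new method, which takes bounds on the curvature and the initial gap as inputs. It is not claimed for STRONG itself. Without these inputs, a variant recovers almost sure convergence under the assumptions of STRONG, with a rate.

The central quantity is the *error exponent*, the coefficient of $n$ in minus the logarithm of the failure probability. Restarting an existing method gives an exponent of order at most $\varepsilon^6/p^2$. We obtain $\varepsilon^4/p$, up to logarithms, and prove that this is best possible for normal noise and small $\varepsilon$. In high dimension we also determine the logarithm for a prescribed tolerance. It depends on $\Delta$, so the initial gap affects the optimal reliability however large the budget is.

Section 2 reviews earlier work. Section 3 describes the method and states the results. Section 4 contains the proofs, and Section 5 lists the questions left open.

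## 2 CONVERGENCE GUARANTEES AND FIXED-BUDGET SELECTION

### 2.1 Stochastic Trust-Region and Gradient-Free Methods

Almost sure convergence was developed further by Chang, Hong, and Wan (2013), Chen, Menickelly, and Scheinberg (2018), and Shashaani, Hashemi, and Pasupathy (2018). Without common random numbers, Ha, Shashaani, and Pasupathy (2024) show that an $\varepsilon$-stationary point is first visited within $\tilde O(\varepsilon^{-6})$ replications, almost surely. With common random numbers, Shashaani, Cartis, and Dzahini (2026) obtain $\tilde O(\varepsilon^{-4})$ after a random burn-in whose tail is superpolynomial. Cao, Berahas, and Scheinberg (2024) give exponential tails for the number of iterations until the first such visit. A bound on the first visit does not identify which iterate should be reported.

For a reported point, Akhavan et al. (2024) prove $E\|\nabla g(X_n)\|^2=O((p^2/n)^{1/3})$. There are two standard ways to turn such a bound into confidence $1-\alpha$.

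1. Restart the method and validate the outputs (Ghadimi and Lan 2013). This multiplies the budget $p^2\varepsilon^{-6}$ by $\log(1/\alpha)$.
2. Draw about $\log(1/\alpha)$ iterates from one run and validate each (Madden, Dall'Anese, and Becker 2024). The validation cost grows as $\log^2(1/\alpha)$, which gives a tail of the form $e^{-c\sqrt n}$.

### 2.2 Fixed-Budget Selection

Error exponents are a standard criterion in ranking and selection (Glynn and Juneja 2004), where logarithmic losses can be unavoidable (Carpentier and Locatelli 2016). The work closest to ours concerns selecting a good alternative from an infinite pool. Grossman and Moshkovitz (2020) relax the acceptance threshold as an alternative accumulates samples. Gong and Sellke (2023) prove that the optimal failure probability is $\exp(-\Theta(n/\log^2n))$. Their lower bound uses an adversary that slowly degrades each alternative as it is sampled. We borrow both the moving threshold and the idea of slow degradation.

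### 2.3 Comparison of the Two Settings

Problem (1) differs from selection in three ways.

1. Rejecting a solution can yield descent. The initial gap therefore limits the number of candidates, and the decay is exponential in $n$ itself.
2. A gradient is a vector, so it can be degraded in orthogonal directions. In high dimension the loss turns out to be one logarithm rather than two.
3. Candidates cannot be degraded independently, because they must belong to one smooth function that is bounded below.

The test statistic of Section 3.2 and the construction of Section 4.3 address the last two points. To our knowledge, the resulting bounds are new.

## 3 THE ESCALATING-THRESHOLD METHOD

The method has a sub-algorithm that works at one tolerance and a main algorithm that combines all tolerances. It retains the orthogonal designs and the reduction test of STRONG, and it replaces the trust region by a quadratic penalty. Let $x^0$ be the starting point.

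**Assumption 1.** *$g(x^0)-\inf g\le\Delta$.*

**Assumption 2.** *$g$ is differentiable and $\nabla g$ is $L$-Lipschitz.*

**Assumption 3.** *A replication at $x$ returns $g(x)+\zeta$. Conditionally on everything preceding it, $Ee^{t\zeta}\le e^{t^2\sigma^2/2}$ for all real $t$.*

The assumptions of STRONG, with independent replications, imply these for some finite $\Delta,L,\sigma$. The method never uses $\sigma$. Write $\mathcal G(L,\Delta)$ for the functions satisfying Assumptions 1 and 2. The letters $c,C$ denote positive absolute constants that may change from line to line. For $0<\varepsilon\le\sqrt{L\Delta}$, put
$$\Lambda=\frac{L\Delta}{\varepsilon^2},\qquad \ell=1+\log\Lambda,\qquad \nu=\Big(1+\frac{\sigma L}{\varepsilon^2}\Big)^2 .$$

### 3.1 Metamodel Construction

Fix a sampling radius $h$, and let $\delta=Lh^2$ and $s=\sigma+\delta$.

**Definition 1.** *The smoothed response is $g_h(x)=Eg(x+hU)$, where $U$ is uniform on the unit ball.*

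Its gradient is $L$-Lipschitz, and
$$\|\nabla g_h-\nabla g\|\le Lh,\qquad g_h(x^0)-\inf g_h\le\Delta+\delta/2. \tag{2}$$

**Definition 2.** *A gradient design at $x$ draws a uniformly random rotation with columns $u_1,\dots,u_p$ and returns*
$$\sum_{i=1}^p\frac{G(x+hu_i)-G(x-hu_i)}{2h}\,u_i .$$

**Definition 3.** *A difference design at $(x,y)$ draws $U$ uniformly from the unit ball and returns*
$$\tfrac12\big[G(x+hU)+G(x-hU)-G(y+hU)-G(y-hU)\big].$$

The two designs use $2p$ and $4$ replications, respectively. They estimate $\nabla g_h(x)$ and $g_h(x)-g_h(y)$.

### 3.2 Hypothesis Testing Scheme

For a center $x$, define
$$\Phi(y)=g_h(y)+L\|y-x\|^2,\qquad S=\Phi(x)-\min_y\Phi(y).$$
The function $\Phi$ is $L$-strongly convex and has a $3L$-Lipschitz gradient. Thus $S$ measures stationarity, in the manner of the Moreau envelope (Davis and Drusvyatskiy 2019).

Let $K=\lceil\log_2(2\Delta/\delta+1)\rceil$, and let $R$ be the least integer with $4^R\ge24K$. For a multiple $N$ of $2^R$, the **reduction test of size $N$** at $x$ is as follows.

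1. Set $y_0=x$.
2. For $r=1,\dots,R$, average $N_r=2^{r-R-1}N$ gradient designs at $y_{r-1}$ to obtain $v_r$. Set $y_r=x-v_r/(2L)$.
3. Set $y=y_R$. Average $pN$ difference designs at $(x,y)$ and subtract $L\|y-x\|^2$. Call the result $\widehat D$.

The test uses at most $6pN$ replications and returns $(y,\widehat D)$. Gradient errors affect $\widehat D$ only quadratically. Errors in function values affect it linearly, but the cost of controlling them does not grow with $p$.

### 3.3 Main Algorithm

Let $\varepsilon_j=4^{-j}\sqrt{L\Delta}$, $h_j=\varepsilon_j/(6L)$ and $w_j=1/[2(j+1)(j+2)]$ for $j\ge0$. A **run with budget $n$** has two stages.

**Stage I**

1. For $j=0,1,\dots$, call the sub-algorithm with tolerance $\varepsilon_j$ and budget $w_jn$. Denote its output by $\bar x_j$.
2. Stop at the first $j$ whose budget is insufficient, as defined in Section 3.4. Let $J$ be the preceding index.

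**Stage II**

1. Set $y=x^0$.
2. For $j=J,J-1,\dots,0$, average $\lfloor w_jn/(2p)\rfloor$ gradient designs of radius $h_j$ at $y$. If the norm of the average exceeds $4Lh_j$, replace $y$ by $\bar x_j$.
3. Return $y$.

Stage II is a selection rule in the spirit of Lepski (1990). Since $\sum_jw_j=1/2$, the run respects its budget.

The main algorithm performs runs with budgets $2^m$, $m=0,1,\dots$, and is charged the full budget of each. The reported solution $X_n$ is the output of the last completed run.

### 3.4 Sub-algorithm

Given a tolerance $\varepsilon$ and a budget $n$, set
$$h=\frac{\varepsilon}{6L},\qquad N_0=2^R\Big\lfloor\frac{n}{24p\,2^{K+R}}\Big\rfloor,\qquad \theta_k=\delta\Big(1+\frac kK\Big).$$
If $N_0=0$, the budget is *insufficient* and the output is $x^0$. Otherwise set $x=x^0$ and $k=0$, and repeat the following steps.

1. A test at level $k$ counts as $2^k$ units of work. If it would raise the total work above $2^{K+2}$, return $x$.
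2. Perform the reduction test of size $2^kN_0$ at $x$.
3. If $\widehat D>\theta_k$, *abandon* the center: set $x=y$ and $k=0$.
4. Otherwise, *accept* and return $x$ if $k=K$, and increase $k$ by one if $k<K$.

Because the threshold rises with $k$, abandoning a center after a long stay requires a correspondingly unlikely sampling error.

### 3.5 Theoretical Performance

**Theorem 1.** *Under Assumptions 1–3, for every $0<\varepsilon\le\sqrt{L\Delta}$ and every budget $n$, the output $X$ of the sub-algorithm satisfies*
$$P(\|\nabla g(X)\|>\varepsilon)\le\exp\Big(Cp\Lambda-\frac{c\,n}{\nu\,\ell\,(p+\ell)}\Big).$$

**Theorem 2.** *Under Assumptions 1–3, for every $0<\varepsilon\le\sqrt{L\Delta}$ and every $n\ge1$, the main algorithm satisfies*
$$P\Big(\sup_{n'\ge n}\|\nabla g(X_{n'})\|>\varepsilon\Big)\le\exp\Big(Cp\Lambda-\frac{c\,n}{\nu\,\ell^3(p+\ell)}\Big).$$

**Corollary 1.** *Suppose Assumptions 1–3 hold.*

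*(i) With probability one, $\|\nabla g(X_n)\|=O(n^{-1/6}(\log n)^{2/3})$.*

*(ii) If $L$ and $\Delta$ are unknown, let run $m$ use a number $\omega_m$ for both, where $1\le\omega_m\le m+1$ and $\omega_m\to\infty$. Then $\|\nabla g(X_n)\|=O(n^{-1/6}(\log n)^{4/3})$ with probability one. For each fixed $\varepsilon$ and all large $m$, the output of run $m$ has gradient norm above $\varepsilon$ with probability at most $\exp(-2^m/\omega_m^3)$.*

The remaining results concern arbitrary adaptive, randomized algorithms and independent $N(0,\sigma^2)$ noise. Their hard instances are infinitely differentiable and satisfy the assumptions of STRONG.

**Theorem 3.** *Let $\mu=\min(\Lambda,p)$ exceed a sufficiently large absolute constant, and let $n\ge\mu$. For every algorithm that uses $n$ replications and returns $X$, there is $g\in\mathcal G(L,\Delta)$ such that*
$$P(\|\nabla g(X)\|>\varepsilon)\ge\exp\Big(-C\mu-\frac{C\,n\,\varepsilon^4}{p\,\sigma^2L^2\log\mu}\Big).$$

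**Corollary 2.** *Let $P_n^*$ be the infimum over algorithms of $\sup_{g\in\mathcal G(L,\Delta)}P(\|\nabla g(X)\|>\varepsilon)$. Fix $a>0$. Suppose that $\Lambda\ge C$, $p\ge\max(C,\Lambda^a)$, $\varepsilon^2\le\sigma L$, and $n\ge C_a\,p^2\sigma^2L^2\varepsilon^{-4}\Lambda\log\Lambda$. Then*
$$\log\frac1{P_n^*}\asymp\frac{n\,\varepsilon^4}{p\,\sigma^2L^2\log\Lambda},$$
*where $C_a$ and the implied constants depend only on $a$.*

**Theorem 4.** *Let $p\ge1$. Consider any algorithm for which $\|\nabla g(X_n)\|\to0$ in probability for every $g\in\mathcal G(L,\Delta)$, and define*
$$I(\varepsilon)=\inf_{g\in\mathcal G(L,\Delta)}\ \liminf_{n\to\infty}\,-\frac1n\log P(\|\nabla g(X_n)\|>\varepsilon).$$
*Then, for an absolute constant $j_0$,*
$$\sum_{j\ge j_0}\frac{I(\varepsilon_j)}{\varepsilon_j^4}\le\frac{C}{p\,\sigma^2L^2}.$$

Theorem 2 is the strengthened convergence theorem. Corollary 1(ii) gives the conclusion of STRONG's Theorem 4 with no knowledge of the constants. Corollary 2 shows that Theorem 1 has the optimal exponent in high dimension, including its logarithm.

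Since $I$ is nondecreasing, Theorem 4 shows that the exponent in Theorem 2 is optimal within a factor $O(\ell^4)$ in every dimension, when $\varepsilon\le\min(\varepsilon_{j_0},\sqrt{\sigma L})$. It also shows that no such algorithm has $I(\varepsilon)$ of order $\varepsilon^4/\log(1/\varepsilon)$ or larger for all small $\varepsilon$.

## 4 PROOFS

### 4.1 Accuracy of the Designs and the Test

**Lemma 1.** *Let $e$ be the error of an average of $N$ gradient designs, and let $b$ be the error of an average of $N$ difference designs. Conditionally on the past,*
$$E\exp(cNh^2\|e\|^2/s^2)\le \exp(p),\qquad E\exp(cNb^2/s^2)\le \exp(1).$$

*Proof.* For $u$ uniform on the unit sphere, the divergence theorem gives $\nabla g_h(x)=(p/h)E[g(x+hu)u]$ (Flaxman, Kalai, and McMahan 2005). Hence the gradient design is unbiased.

Its noiseless part equals $\nabla g(x)+\sum_i\rho(u_i)u_i$, where
$$\rho(u)=\frac{g(x+hu)-g(x-hu)}{2h}-\langle\nabla g(x),u\rangle .$$
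On the unit ball, $|\rho|\le Lh/2$ and $\|\nabla\rho\|\le Lh$. For a unit vector $v$, the function $f=\sum_i\rho(u_i)\langle v,u_i\rangle$ of the rotation is therefore $2Lh\sqrt p$-Lipschitz in the Hilbert–Schmidt norm.

We use concentration on $SO(p)$ (Meckes 2019, Theorem 5.17). For $p\ge3$, an $A$-Lipschitz function $f$ of a uniform rotation satisfies $P(|f-Ef|\ge t)\le2\exp(-cpt^2/A^2)$. Thus our $f-Ef$ is sub-Gaussian with variance proxy $CL^2h^2$. For $p\le2$ the same holds because $|f|\le Lh$.

Given the rotation, the noise part has variance proxy $\sigma^2/(2h^2)$ in every direction, by orthonormality. Consequently $E\exp\langle t,e\rangle\le\exp(\beta\|t\|^2/2)$ for all $t\in\mathbb R^p$, with $\beta=Cs^2/(Nh^2)$. Integrating over $t\sim N(0,I/(2\beta))$ gives $E\exp(\|e\|^2/(4\beta))\le2^{p/2}$.

The difference design is also unbiased. Its noiseless part lies within $\delta$ of $g(x)-g(y)$, so its variance proxy is at most $s^2$. The same integration in one dimension finishes the proof. ∎

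For one reduction test, let $e_r=v_r-\nabla g_h(y_{r-1})$ and $D=\Phi(x)-\Phi(y)$. Define
$$a=\frac1L\Big(\sum_{r=1}^R2^{r-R}\|e_r\|\Big)^2,\qquad b=\widehat D-D,\qquad Z=\frac{Ka}{\delta}+\Big(\frac{Kb}{\delta}\Big)^2 .$$

**Lemma 2.** *We have*
$$\Big(1-\frac1{4K}\Big)S-a\le D\le S. \tag{3}$$
*Moreover, with $\kappa=p\delta^2/[s^2K(p+K)]$, a test of size $N$ satisfies $E\exp(c\kappa NZ)\le\exp(5p)$ conditionally on the past.*

*Proof.* The minimizer $y^*$ of $\Phi$ satisfies $y^*=x-\nabla g_h(y^*)/(2L)$. Hence
$$\|y_r-y^*\|\le\tfrac12\|y_{r-1}-y^*\|+\|e_r\|/(2L).$$
Strong convexity gives $\|x-y^*\|^2\le2S/L$. Therefore
$$0\le S-D\le\tfrac{3L}2\|y_R-y^*\|^2\le6\cdot4^{-R}S+a,$$
which proves (3).

The weights $2^{(r-R)/2}$ sum to less than $4$. By the Cauchy–Schwarz inequality,
$$\kappa NZ\le\frac{N\delta a}{s^2}+\frac{pNb^2}{s^2}\le8\sum_{r=1}^R2^{(r-R)/2}\,\frac{N_rh^2\|e_r\|^2}{s^2}+\frac{pNb^2}{s^2}.$$
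Condition successively on the designs and apply Lemma 1, using Jensen's inequality for the weights. The exponential moment is at most $\exp(4p+1)$. ∎

### 4.2 Upper Bounds

*Proof of Theorem 1.* Note that $2^K\le C\Lambda$, $K\le C\ell$, $2^R\le CK$ and $s^2/\delta^2\le C\nu$. If $N_0=0$, then $n\le Cp\Lambda\ell$ and the bound is trivial. Otherwise $N_0\ge n/(48p\,2^K)$.

Let $\mathcal E$ be the sum of $2^kZ$ over all tests performed, where $k$ is the level of the test. There are at most $2^{K+2}$ tests. Lemma 2, successive conditioning and Markov's inequality give
$$P(\mathcal E>2^K/150)\le\exp\big(20p\,2^K-c\kappa N_02^K\big),$$
which is at most the claimed bound. It remains to show that $\mathcal E\le2^K/150$ implies $\|\nabla g(X)\|\le\varepsilon$.

First consider a center abandoned at level $k\ge1$. It passed level $k-1$. With subscripts indicating levels, (3) gives
$$S>\theta_k-|b_k|,\qquad \Big(1-\frac1{4K}\Big)S\le\theta_{k-1}+a_{k-1}+|b_{k-1}|.$$
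Since $\theta_k\le2\delta$, it follows that $a_{k-1}+|b_{k-1}|+|b_k|>\delta/(2K)$. One of these two tests therefore has $Z>1/36$. The work at this center is less than $2^{k+1}$, and so it is at most $144$ times the center's contribution to $\mathcal E$. The same bound holds for a center abandoned at level $0$ with $|b|>\delta/2$.

Every other abandoned center uses one unit of work and has $D\ge\delta/2$. Each move of any kind lowers $g_h$ by at least $D$, and $D\ge-a$ by (3). By (2), the number of these other centers is at most
$$\frac2\delta\Big(\Delta+\frac\delta2+\sum a\Big)\le2^K+2\mathcal E .$$

The total work at abandoned centers is thus at most $146\mathcal E+2^K\le2^{K+1}$. All levels at one further center need less than $2^{K+1}$ units. Hence the work limit is never invoked, and a center $X$ is accepted.

Its test at level $K$ has $Z\le1/150$, so $a+|b|\le\delta$. Then (3) gives $S\le4\delta$. Since $\nabla\Phi(X)=\nabla g_h(X)$, we also have $S\ge\|\nabla g_h(X)\|^2/(6L)$. Thus $\|\nabla g_h(X)\|\le5Lh$, and $\|\nabla g(X)\|\le6Lh=\varepsilon$ by (2). ∎

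*Proof of Theorem 2.* Consider one run with budget $n$. Let $j$ be the least index with $\varepsilon_j\le\varepsilon$. Then $\varepsilon_j>\varepsilon/4$ and $w_j\ge c/\ell^2$. If $j>J$, the budget at index $j$ is insufficient and the bound is trivial.

Otherwise, suppose that $\|\nabla g(\bar x_j)\|\le\varepsilon_j$. Suppose also that, for each $i\le j$, the Stage II average at index $i$ is within $Lh_i$ of $\nabla g_{h_i}(y)$. By (2), it is then within $2Lh_i$ of $\nabla g(y)$.

After index $j$ is processed, $\|\nabla g(y)\|\le6Lh_j$, whether or not $y$ was replaced. At each $i<j$, the average has norm at most $6Lh_j+2Lh_i<4Lh_i$, so $y$ is retained. The output therefore has gradient norm at most $\varepsilon$.

Theorem 1 bounds the probability that the first supposition fails. Both $w_i$ and $Lh_i^2/(\sigma+Lh_i^2)$ decrease with $i$. By Lemma 1, the second supposition fails with probability at most $(j+1)\exp(p-cw_jn/(p\nu))$. Thus one run fails with probability at most
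$$\exp\Big(Cp\Lambda-\frac{cn}{\nu\ell^3(p+\ell)}\Big). \tag{4}$$

At time $n$, the last completed run has budget at least $n/4$. Sum (4) over this run and all later runs. Whenever the first term is below $1/2$, the sum is at most twice that term. Adjusting the constants completes the proof. ∎

*Proof of Corollary 1.* For (i), apply (4) to run $m$ with $\varepsilon=A\,2^{-m/6}m^{2/3}$. Here $\ell=O(m)$, $\nu=O(\varepsilon^{-4})$ and $\Lambda=O(\varepsilon^{-2})$. For a large constant $A$, the bound is eventually below $\exp(-\varepsilon^{-2})$. This is summable in $m$, and the Borel–Cantelli lemma applies.

For (ii), the guesses are valid bounds for all large $m$. The estimates of $\nu$ and $\Lambda$ each gain a factor of at most $O(m^2)$, so the same argument works with $\varepsilon=A\,2^{-m/6}m^{4/3}$. For fixed $\varepsilon$, we have $\nu\ell^3(p+\ell)=o(\omega_m^3)$ and $\Lambda=O(m^2)$, which gives the last assertion. ∎

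### 4.3 Proof of Theorem 3

We generate responses from a function that changes as the algorithm samples. Wherever the sample count doubles, the function acquires a small slope in a new direction. We then show that these responses are not too unlikely under the final function.

Hidden orthonormal frames are standard in such arguments (Carmon et al. 2020), and our gates resemble those of Arjevani et al. (2023). Notation introduced in this subsection is local to it.

**Step 1: the functions.** Let $M=2^K$ be the largest power of two with $C_1M^6\le\mu$, where $C_1$ is a large absolute constant chosen last. For large $\mu$ we have $K\ge\max(1,c\log\mu)$. Put $m=2M+1$ and $D=m(K+1)\le p/2$.

Take orthonormal vectors $u_{i,k}$, for $1\le i\le m$ and $0\le k\le K$. A *state* is a vector $d\in\{0,\dots,K+1\}^m$. In state $d$, the vector $u_{i,k}$ is *revealed* if $k<d_i$ and *hidden* otherwise.

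For a point $x$, define $\xi_i=(z_i,y_i)\in\mathbb R\times\mathbb R^K$, with coordinates indexed by $k=0,\dots,K$. Coordinate $k$ is $\langle u_{i,k},x\rangle$ if that vector is revealed, and zero otherwise. Let $w=\|x\|^2-\sum_i\|\xi_i\|^2$ be the squared norm of the part of $x$ orthogonal to all revealed vectors.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and vanishes exactly on $[2,\infty)$. Define
$$H(\xi)=\chi(\|\xi\|^2/16)\big(\tfrac12\|\xi\|^2+\tfrac13z^3+z\|y\|^2\big),\qquad \varphi_i=\chi(\|\xi_i\|^2/4),$$
$$T_i=\chi(\|\xi_i\|^2)\,\chi(w)\,\chi\Big(2\sum_{j<i}\varphi_j\Big),\qquad \lambda_i=K^{-1/2}\sum_{k=1}^Ky_{i,k}.$$
If $T_i>0$, then $\varphi_i=1$ and all later $T_{i'}$ vanish. Hence at most one $T_i$ is positive at any point.

The function $\sum_{j<i}\varphi_j$ is nonnegative and has a block-diagonal Hessian of norm at most $C$. Its squared gradient norm is therefore at most $C$ times its value, which is bounded where $T_i>0$. It follows that $\sum_iT_i\lambda_i$, its gradient and its Hessian are bounded by an absolute constant.

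Let $\tau\in(0,1)$ be a small absolute constant, and let $R=C_2\sqrt m$ with $C_2$ large. Put $V(x)=\int_0^{\|x\|}\psi(t)\,dt$, where $\psi$ is smooth and bounded, $0\le\psi'\le1$, and $\psi(t)=t$ on $[0,2R]$. Set
$$B=-\sum_iH(\xi_i)+\tau\sum_iT_i\lambda_i,\qquad F_d(x)=V(x)+\chi(\|x\|^2/R^2)\,B(x).$$
We have $|B|\le Cm$, $\|\nabla B\|\le C\sqrt m$ and $\|\nabla^2B\|\le C$. Consequently $F_d$ has a bounded gradient, and
$$\|\nabla^2F_d\|\le C_3,\qquad F_d(0)-\inf F_d\le CM,\qquad \|\nabla F_d(x)\|\ge R/2\ \text{ for }\|x\|\ge R. \tag{5}$$

Let $r=4C_3\varepsilon/(\tau L)$ and $\delta_0=Lr^2/C_3$, so that $\delta_0\le C\varepsilon^2/L$. For large $C_1$, the function $g_d(x)=\delta_0F_d((x-x^0)/r)$ belongs to $\mathcal G(L,\Delta)$. Its gradient norm exceeds $\varepsilon$ exactly when that of $F_d$ exceeds $\tau/4$. From now on, points are written in the coordinates of $F_d$.

**Step 2: points with small gradient.** Suppose that some entry of $d$ is zero and that $\|\nabla F_d(x)\|\le\tau/4$. We claim that $\|x\|<R$ and that, for some $i$,
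$$\|\xi_i\|^2\le\tfrac12,\qquad w\le\tfrac14,\qquad \|\xi_j\|>4\ \text{ for }j<i,\qquad d_i\le K. \tag{6}$$

The bound on $\|x\|$ follows from (5). For small $\tau$, the function $\frac12\|x\|^2-\sum_jH(\xi_j)$ then has gradient norm at most $1/2$ at $x$. The part of this gradient orthogonal to the revealed vectors has squared norm $w$, so $w\le1/4$. If $d_j\ge1$ and $\|\xi_j\|\le4$, its component along $u_{j,0}$ is $-\|\xi_j\|^2$, so $\|\xi_j\|^2\le1/2$. If $d_j=0$, then $\xi_j=0$.

Let $i$ be the first index with $\|\xi_i\|\le4$. Then $T_i=1$ in a neighborhood of $x$. If $d_i=K+1$, we would have
$$\partial_{z_i}F_d=-\|\xi_i\|^2,\qquad \nabla_{y_i}F_d=-2z_iy_i+\tau K^{-1/2}(1,\dots,1).$$
These give $\|\nabla F_d\|\ge\max(\|\xi_i\|^2,\ \tau-\|\xi_i\|^2)\ge\tau/2$, a contradiction. This proves (6).

**Step 3: the changing responses.** Extend the algorithm by making it sample its output $X$ another $n$ times. Draw the frame $(u_{i,k})$ uniformly at random, and let $t_0=n/M\ge1$. Start from the zero state, with a zero counter for each $i$.

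At step $t\le2n$, in state $d(t)$, answer the query $x_t$ with $\delta_0F_{d(t)}(x_t)$ plus $N(0,\sigma^2)$ noise. If $T_i(x_t)>0$ in this state, *charge* the step to $i$ by adding one to its counter. Reveal $u_{i,k}$ as soon as that counter reaches $2^kt_0$. Call the resulting law $Q$, and call the final state $d$.

A block with $d_i\ge1$ has a counter of at least $2^{d_i-1}t_0\ge d_it_0$. Hence $\sum_id_i\le2M$. In particular some $d_i$ is zero, and there are at most $2^{4M+1}$ possible final states.

The history consists of the random seed, the responses and the revealed vectors. It determines which vector is revealed next, and it depends on the frame only through the revealed vectors. By induction, given the history, the hidden vectors form a uniform frame in the orthogonal complement of the revealed ones. Thus, for a hidden vector $u$ and a point $x$ determined by the history,
$$E\langle u,x\rangle^2\le2w(x)/p,\qquad E\langle u,x\rangle^4\le12\|x\|^4/p^2. \tag{7}$$
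Let $q_t$ be the sum of $\langle u,x_t\rangle^2$ over the vectors hidden at step $t$.

Suppose that $\|\nabla F_d(X)\|\le\tau/4$ and $q_{n+1}\le1/2$, and take $i$ from (6). In every state from step $n+1$ onward, $X$ satisfies $\|\xi_i\|^2\le1/2$, $w\le3/4$, and $\|\xi_j\|^2>15$ for $j<i$. So $T_i(X)=1$ in all these states, and the last $n=2^Kt_0$ steps are all charged to $i$. This forces $d_i=K+1$, contrary to (6). By (7) and Markov's inequality,
$$Q\big(\|\nabla F_d(X)\|\le\tau/4\big)\le Q\big(\|X\|<R,\ q_{n+1}>\tfrac12\big)\le4DR^2/p\le\tfrac14. \tag{8}$$

**Step 4: the discrepancy.** We show that
$$E_Q\sum_{t\le2n}\big(F_d(x_t)-F_{d(t)}(x_t)\big)^2\le\frac{Cn}{pK}. \tag{9}$$
The summand vanishes if $\|x_t\|>2R$. Otherwise, compare the two states at $x_t$, and mark quantities in state $d(t)$ with a prime.

The function $H$ is Lipschitz in $\|y\|^2$ for fixed $z$. This controls the blocks with $d_i(t)\ge1$. The bound $|H(\xi)|\le C\|\xi\|^2$ controls the blocks with $d_i(t)=0$. Together they give $\sum_i|H(\xi_i)-H(\xi_i')|\le Cq_t$.

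Also $|T_i-T_i'|\le Cq_t$. This difference is nonzero for at most two indices, and $|\lambda_i|\le2R$. Hence
$$|F_d(x_t)-F_{d(t)}(x_t)|\le\sum_iT_i'\,|\lambda_i-\lambda_i'|+CRq_t\,\mathbf 1\{\|x_t\|\le2R\}. \tag{10}$$
By (7), the last term has second moment at most $CR^6D^2/p^2$. This is at most $C/(pK)$, because $R^6D^2K\le CM^5K^3\le CM^6\le Cp$.

The sum in (10) is nonzero only if step $t$ is charged to some $i$. In that case, the weighted Cauchy–Schwarz inequality bounds its square by
$$\frac CK\sum_{k=d_i(t)}^{d_i-1}2^{(k-d_i(t))/2}\langle u_{i,k},x_t\rangle^2 .$$
Sum over $t$ and group the terms by the revealed vector $u_{i,k}$. Condition on the history just before that vector is revealed. All queries and weights in its group are then known, and the vector is still hidden.

Each query in the group had $w<2$ when it was charged, and $w$ can only have decreased since. At most $2^{l+1}t_0$ steps are charged to $i$ while its level $d_i(t)$ equals $l$. By (7), the conditional expectation of the group is at most
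$$\frac C{pK}\sum_{l=0}^k2^{(k-l)/2}\,2^{l+1}t_0\le\frac{C\,2^kt_0}{pK}.$$
On every sample path, the sum of $2^kt_0$ over the revealed pairs $(i,k)$ is at most twice the sum of the counters, and hence at most $4n$. This proves (9).

**Step 5: change of measure.** Let $A$ be the event that $\|\nabla F_d(X)\|>\tau/4$ and that the sum in (9) is at most four times the stated bound. By (8) and Markov's inequality, $Q(A)\ge1/2$. We can therefore fix a frame and a state $d^*$ such that, given this frame, the event $A^*=A\cap\{d=d^*\}$ has $Q(A^*)\ge2^{-4M-2}$.

Let $P$ be the law of the extended algorithm on the fixed function $g_{d^*}$. With the frame fixed, the states $d(t)$ and the event $A^*$ are functions of the seed and the responses. Put
$$\gamma_t=\delta_0\big(F_{d(t)}(x_t)-F_{d^*}(x_t)\big)/\sigma .$$
This sequence is predictable, and
$$\frac{dQ}{dP}=\exp\Big(\sum_t\gamma_t\zeta_t-\frac12\sum_t\gamma_t^2\Big),$$
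where the $\zeta_t$ are independent standard normal variables under $P$.

The square of this ratio is $\exp(\sum_t\gamma_t^2)$ times a nonnegative variable of $P$-mean one. On $A^*$ we have $\sum_t\gamma_t^2\le Cn\delta_0^2/(\sigma^2pK)$. The Cauchy–Schwarz inequality yields
$$P(A^*)\ge Q(A^*)^2\exp\Big(-\frac{Cn\delta_0^2}{\sigma^2pK}\Big).$$
The algorithm fails on $A^*$. Substituting $M\le\mu$, $K\ge c\log\mu$ and $\delta_0\le C\varepsilon^2/L$ proves the theorem. ∎

*Proof of Corollary 2.* The hypotheses give $\nu\le4\sigma^2L^2/\varepsilon^4$, $\ell=O_a(p)$ and $\log\mu\ge\min(a,1)\log\Lambda$. The condition on $n$ implies $n\ge\mu$. It also lets the terms proportional to $n$ absorb $Cp\Lambda$ in Theorem 1 and $C\mu$ in Theorem 3. ∎

### 4.4 Proof of Theorem 4

Take $x^0=0$ and $f_0(x)=(L/2)\sqrt{1+\|x\|^2}$. With $\chi$ as above and $r_j=C\varepsilon_j/L$, define
$$f_{j,l}(x)=f_0(x)+2\varepsilon_j\,x^{(l)}\chi(\|x\|^2/r_j^2),\qquad 1\le l\le p,$$
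where $x^{(l)}$ is the $l$th coordinate of $x$. For large $C$, the added term has Hessian norm at most $L/2$. Its absolute value is $O(\varepsilon_j^2/L)$. Hence $f_{j,l}\in\mathcal G(L,\Delta)$ for all $j\ge j_0$, with $j_0$ absolute.

Write $P_0$ and $P_{j,l}$ for the corresponding laws. Under $P_0$, the hypothesis forces $X_n\to0$ in probability. So the event $A_n=\{\|X_n\|<\varepsilon_j/L\}$ has $P_0(A_n)\to1$. Since $\|\nabla f_{j,l}(0)\|=2\varepsilon_j$, we have $\|\nabla f_{j,l}(X_n)\|>\varepsilon_j$ on $A_n$.

The relative entropy of the first $n$ steps satisfies
$$\mathrm{KL}_{j,l}=\frac1{2\sigma^2}E_0\sum_{t\le n}(f_{j,l}-f_0)^2(x_t)\ \ge\ P_0(A_n)\log\frac1{P_{j,l}(A_n)}-\log2,$$
by the chain rule and the data processing inequality. Thus $I(\varepsilon_j)\le\liminf_n\mathrm{KL}_{j,l}/n$ for every $l$.

For every $x$, summing a geometric series gives
$$\sum_{j\ge j_0}\sum_{l=1}^p\frac{(f_{j,l}-f_0)^2(x)}{\varepsilon_j^4}\le4\sum_{j:\,2r_j\ge\|x\|}\frac{\|x\|^2}{\varepsilon_j^2}\le\frac C{L^2}.$$
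Fatou's lemma now yields $p\sum_{j\ge j_0}I(\varepsilon_j)/\varepsilon_j^4\le C/(\sigma^2L^2)$. ∎

## 5 CONCLUDING REMARKS

With sub-Gaussian noise and known bounds on the curvature and the initial gap, convergence with probability one can be strengthened to an exponential bound on the reported solution at every tolerance. For normal noise and a prescribed tolerance, Corollary 2 determines the best exponent up to constants in high dimension.

Three questions remain open. First, for fixed $p$ and $\varepsilon\to0$, and for methods that serve all tolerances at once, our upper and lower bounds differ by logarithmic factors. Second, when $L$ and $\Delta$ are unknown, our bound falls short of exponential decay by an arbitrarily slowly growing factor in the exponent, and we have not shown that this loss is necessary. Third, the constants have not been optimized and the method has not been tested numerically, so its performance at practical budgets is unknown.
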